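# A Near-Tight Memory–Profit Tradeoff for Energy Trading and Load Scheduling Under a Hard Deadline

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the smart grid, an end-user with a battery and flexible loads can trade energy with the grid, provided that every load is served within $T$ slots. The Lyapunov algorithm of Liu *et al.* runs on three registers, and its method gives a profit gap of order $1/T$. Dynamic programming is optimal, but it records the ages of all waiting loads. This article studies how close a controller with $m$ bits of memory can come to the deadline-constrained optimum. We assume bounded i.i.d. inputs with a known distribution, a mean load bounded away from zero, a battery proportional to $T$, and $m$ between order $\log T$ and order $T$. We prove that the best worst-case gap is $T^{-3/2}m^{-1/2}$, up to a factor $O(\sqrt{\log m})$. If the load stays within $\sigma$ of its mean, where $1/T\le\sigma\le1/\sqrt{\log m}$, the gap is $\Theta(\sigma T^{-3/2}m^{-1/2})$. Thus a few registers can raise the exponent from $1$ to $3/2$, and no further. In the lower-bound example, knowing the future has no long-run value, so the whole loss comes from forgetting the past.

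**INDEX TERMS** Smart grid, energy trading, flexible loads, hard deadlines, finite-memory control, lower bounds.

## I. INTRODUCTION

Batteries and flexible loads let an end-user wait for cheap or renewable energy. For the user's comfort, however, each load must be served by a deadline. A controller that wants to use all the permitted delay must therefore know when the waiting energy was requested.

Liu *et al.* [1] treat this setting with a backlog queue, a battery variable and a virtual queue that enforces the deadline. Their Lyapunov method trades a profit gap $O(1/V)$ for a battery and a deadline $T$ of order $V$. They contrast it with dynamic programming (DP), which handles the delay constraint exactly but has a very large state. Their benchmark has no deadline, so part of their gap is the cost of the deadline itself. The part that a better algorithm could recover is the gap to the best policy with the same battery and the same deadline.

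In this article, we bound this recoverable gap from both sides in terms of the controller's memory. Roughly, $m$ bits determine how much energy may remain unserved only to within $\sqrt{T/m}$, and one unit of unused room costs $T^{-2}$ per slot. The difficulty in the lower bound is that unused room matters only at rare times. These times depend on past loads, so a controller might save its memory for them.

For i.i.d. inputs and a battery proportional to $T$, our contributions are the following.

- We give one fixed input distribution on which every controller with $T^{o(1)}$ bits loses at least $T^{-3/2-o(1)}$ per slot. The controller may know the distribution, randomize and read a clock.
- For every known distribution with mean load bounded away from zero, we construct an $m$-bit controller with gap $O(T^{-3/2}m^{-1/2})$, for $C\log T\le m\le T$. Already $O(\log T)$ bits improve on the Lyapunov rate by more than $\sqrt T$.
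- We show that this tradeoff is optimal within $O(\sqrt{\log m})$ for $m\le cT$, and within a constant for mildly varying loads. In particular, a worst-case gap $o(T^{-2}/\sqrt{\log T})$ requires $2^{\Omega(T)}$ states.

Section II reviews earlier work. Sections III and IV give the model and the problem. Section V presents the results, and Section VI concludes. The proofs are in the appendices.

## II. RELATED WORK

The first group of related works concerns cost and delay. The virtual queue in [1] goes back to Neely, Tehrani and Dimakis [2], and the shifted battery queue appears in Urgaonkar *et al.* [3]. Faster tradeoffs for average delay are known in wireless transmission [4], [5]. In heavy traffic, a deadline acts to first order as a cap on the backlog [6], [7]. Regret bounds for trading with storage at i.i.d. prices are proved in [8]. These works do not restrict the controller's memory.

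The second group concerns memory. Lower bounds are known for load balancing [9], allocation with noisy observations [10], and discounted partially observed control [11]. Closest to our argument is sliding-window counting [12], [13]. There, for $m\ge C\log T$, the best additive error on worst-case binary streams is of order $T/m$ [13]. Our error $\sqrt{T/m}$ for random streams is the familiar quantization rate of Brownian motion [14]. An error in counting does not by itself imply a loss of profit, and establishing that implication is our main task.

We also borrow two probabilistic ideas. Our pivots are the $h$-minima of Neveu and Pitman [15], and our change of measure is a variant of conditioning a walk to stay positive [16]. Random walks above a random wall, a closely related setting, are studied in [17].

**TABLE 1.** Comparison with earlier work.

| Reference | Quantity | Memory | Result |
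|---|---|---|---|
| [1], [2] | Profit or cost gap | A few registers | $O(1/T)$ |
| [6], [7] | Loss under deadlines | Unrestricted | Heavy-traffic limits |
| [13] | Window-count error | $m$ bits | $\Theta(T/m)$ |
| This article | Profit gap | $m$ bits | $T^{-3/2}m^{-1/2}$, within $O(\sqrt{\log m})$ |

## III. SYSTEM MODEL

We use the model of [1] in normalized units. In slot $t=0,1,\dots$, the controller observes the price, the renewable energy and the new load,
$$\omega(t)=(p(t),e(t),a(t))\in[0,1]^3 .$$
These vectors are i.i.d. with distribution $F$. We put $a(t)=0$ for $t<0$.

Fix $d_{\max}>1$, $b_{\max}\ge1$ and a sell-back factor $\beta\in[0,1)$. The controller chooses a service $d(t)\in[0,d_{\max}]$ and a discharge $b(t)\in[-b_{\max},b_{\max}]$. The backlog and the battery level start at zero and satisfy
$$Q(t+1)=(Q(t)-d(t))^++a(t),\qquad B(t+1)=B(t)-b(t)\in[0,B_{\max}].\tag{1}$$
The net purchase is $s(t)=d(t)-e(t)-b(t)$, and the profit is
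$$r(t)=\beta p(t)s(t)^--p(t)s(t)^+,\tag{2}$$
where $x^\pm=\max\{\pm x,0\}$. The profit is concave, nonincreasing and 1-Lipschitz in $s(t)$.

Service is first-in first-out, and $a(t)$ must be served by slot $t+T$. Equivalently,
$$Q(t)\le W(t):=a(t-T)+\dots+a(t-1)\quad\text{for all }t.\tag{3}$$
By unrolling (1), constraint (3) at time $t$ is equivalent to
$$\sum_{j=u}^{t-T-1}a(j)\le\sum_{j=u+1}^{t-1}d(j)\quad\text{for all }0\le u<t-T.\tag{4}$$
Hence a service sequence that meets the deadline also meets it for smaller loads.

## IV. PROBLEM FORMULATION

A causal, possibly randomized policy $\pi$ is *admissible* if it obeys the rate limits, (1) and (3) almost surely. Let
$$J(\pi)=\limsup_{H\to\infty}\frac1H\sum_{t<H}E\,r(t),\qquad J^*=\sup_{\pi\text{ admissible}}J(\pi).$$

An *$m$-bit controller* has a state $z(t)$ in a set of at most $2^m$ elements. It chooses $d(t)$, $b(t)$ and $z(t+1)$ from $t$, $z(t)$, $\omega(t)$ and fresh randomness. Its rules may depend on $F$ and on all system parameters.

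Any knowledge of $Q(t)$ or $B(t)$ must be held in $z(t)$. Without this convention, unlimited data could be stored in the digits of $B(t)$. An algorithm with a bounded number of $O(\log T)$-bit registers, such as a fixed-point implementation of [1], has $m=O(\log T)$.

**Problem:** Determine the gap
$$\Gamma_m(F)=J^*-\sup\{J(\pi):\pi\text{ is an admissible }m\text{-bit controller}\}.$$

The lower bound uses the following example, denoted $F_\sigma$, where $0<\sigma\le1/2$:
$$p(t)=1,\qquad e(t)\text{ uniform on }\{0,1\},\qquad a(t)\text{ uniform on }\{\tfrac12-\sigma,\tfrac12+\sigma\},$$
with $e(t)$ and $a(t)$ independent. Throughout, $\log$ has base 2.

## V. MEMORY–PROFIT ANALYSIS

### A. THE COST OF SERVING EARLY

Let $p(t)\equiv1$. The *greedy policy* is the purchase-at-deadline rule of [1], [2], extended to a battery. It serves
$$d(t)=\max\{\min(Q(t),e(t)),\;Q(t)-W(t)+a(t-T)\}\tag{5}$$
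and takes for $b(t)$ the point of $[B(t)-B_{\max},B(t)]$ nearest to $d(t)-e(t)$. We mark its variables with the superscript $g$.

Define
$$h=B_{\max}+T,\qquad R(t)=\sum_{0\le j<t}\bigl(e(j)-a(j-T)\bigr).$$
A time $t$ is a *pivot* within horizon $H$ if there are $0\le u<t<v\le H$ such that $R>R(t)$ on $[u,t)$, $R\ge R(t)$ on $[t,v]$, and $\min\{R(u),R(v)\}>R(t)+h$. Room left unused at a pivot is never recovered.

**Lemma 1:** Let $p(t)\equiv1$. The greedy policy is admissible. For every input sequence and every feasible schedule, causal or not,
$$\sum_{t<H}\bigl(r^g(t)-r(t)\bigr)\ge(1-\beta)\sum_{\text{pivots }t}\bigl(W(t)-Q(t)\bigr)-h .$$

*Proof:* See Appendix A.

In particular, under $F_\sigma$ the value $J^*$ is also the optimal long-run profit with complete future information.

### B. WHAT A FINITE MEMORY FORGETS

Let $u_1,\dots,u_T,w_1,\dots,w_T$ be independent uniform signs. They represent the next $T$ renewable inputs and the last $T$ loads. For $0\le i\le T$, put
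$$S_i=\sum_{j\le i}\Bigl(\frac{u_j}2-\sigma w_j\Bigr),\qquad G_i(w)=\sum_{j>i}w_j,$$
and let $I$ be the first minimizer of $S$. A memory partitions $\{\pm1\}^T$ into cells. Its one-sided error is
$$\xi_i(w)=G_i(w)-\min\{G_i(w'):w'\text{ in the cell of }w\}.$$
The next lemma shows that the error is large at the index $I$, although $I$ depends on $w$.

**Lemma 2:** There are absolute constants $c_1\in(0,1)$, $\kappa>0$ and $\sigma_0\in(0,1/2]$ with the following property. Let $0<\sigma\le\sigma_0$, $\mu\ge1$ and $\mu^{1+2\kappa\sigma^2}\le c_1T$. For any partition into at most $\exp(\mu)$ cells, with probability at least $c_1$,
$$\min\{S_0,S_T\}-S_I\ge c_1\sqrt T\quad\text{and}\quad\xi_I(w)-1\ge c_1\sqrt T\,\mu^{-1/2-\kappa\sigma^2}.\tag{6}$$

*Proof:* See Appendix B.

### C. FINITE-MEMORY TRADING AND SCHEDULING ALGORITHM

Let $\eta=T^{-3}$, and call $\eta\mathbb Z$ the *grid*. Let $\bar\omega=(\bar p,\bar e,\bar a)$ be the input rounded up to the grid. Define $\bar Q$ and $\bar W$ by (1) and (3) with $\bar a$ in place of $a$. We replace the virtual queue by a *certificate* $\hat W(t)$, which never exceeds $\bar W(t)$ and is usually close to it.

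**Lemma 3:** Let $T\ge2$ and $|a(t)-Ea(t)|\le\sigma$, where $1/T\le\sigma\le1$. For every integer $k\in[\log T,T]$, a deterministic time-invariant automaton with $O(k)$ bits computes grid values $\hat W(t)$ from $\bar a(0),\dots,\bar a(t-1)$ such that $\hat W(0)=0$ and
$$(\hat W(t)-1)^++\bar a(t)\le\hat W(t+1)\le\bar W(t+1)\quad\text{for all }t,\tag{7}$$
$$P\bigl\{\hat W(t)<\bar W(t)-128\sigma\sqrt{T/k}\bigr\}\le T^{-3}\quad\text{for }t\ge3T.\tag{8}$$

*Proof:* See Appendix C.

Call a grid pair $(d,b)$ *allowed* in slot $t$ if it obeys the rate limits and
$$0\le B(t)-b\le B_{\max},\qquad(\bar Q(t)-d)^++\bar a(t)\le\hat W(t+1).$$
By (7), the pair $(1,0)$ is allowed whenever $\bar Q(t)\le\hat W(t)$.

---

**Algorithm 1** Certified Trading and Load Scheduling

*Offline:* Form the finite Markov decision process (MDP) whose state consists of the automaton state, $\bar Q\le\hat W$, $B$ and $\bar\omega$. Its actions are the allowed pairs, and its reward is (2) evaluated at $\bar\omega$. Compute an average-reward optimal deterministic stationary policy.

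*In each slot:*

1. Observe $\omega(t)$ and round it to $\bar\omega(t)$.
2. Apply the pair $(d(t),b(t))$ that the policy prescribes.
3. Trade the amount $s(t)$, and update the automaton, $\bar Q$ and $B$.

---

To analyze the algorithm, we mix a small amount of a Lyapunov policy into a near-optimal one. This frees room for the certificate's error at little cost. The required bound is standard [2], [3]. We include its proof because the constant printed in [1, Eq. (20)] has terms that grow with $V$.

**Lemma 4:** Let $0<V\le B_{\max}-2b_{\max}$ and $K=(1+d_{\max}^2+b_{\max}^2)/2$. Some causal policy obeys the rate limits and (1), keeps $Q(t)\le V+1$, and has expected average profit with lower limit at least $J^*-K/V$.

*Proof:* See Appendix D.

### D. PERFORMANCE ANALYSIS

**Theorem 1 (lower bound):** Let $\kappa$ and $\sigma_0$ be as in Lemma 2. There is an absolute constant $c>0$ with the following property. If $1/T\le\sigma\le\sigma_0$, $m\ge\log T$ and $m^{1+2\kappa\sigma^2}\le cT$, then for every $B_{\max}\ge0$,
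$$\Gamma_m(F_\sigma)\ge c\,(1-\beta)\,\frac{\sigma\sqrt T}{(B_{\max}+T)^2}\;m^{-1/2-\kappa\sigma^2}.$$

*Proof:* See Appendix E.

For the remaining results, fix $\lambda_0\in(0,1/2]$ and $\rho>0$, and let $B_{\max}=\rho T$. Let $\mathcal F(\sigma)$ be the set of distributions on $[0,1]^3$ with $Ea\ge\lambda_0$ and $|a-Ea|\le\sigma$ almost surely. For $\sigma=1$ the second condition always holds. The constants in Theorem 2 and Corollary 1 depend only on $\lambda_0,\rho,\beta,d_{\max},b_{\max}$.

**Theorem 2 (upper bound):** There is a constant $C$ with the following property. Let $T\ge C$, $C\log T\le m\le T$, $1/T\le\sigma\le1$ and $F\in\mathcal F(\sigma)$. With a suitable $k=\Theta(m)$, Algorithm 1 is an admissible $m$-bit controller with profit at least
$$J^*-C\sigma\,T^{-3/2}m^{-1/2}.$$

*Proof:* See Appendix F.

**Corollary 1:** There are constants $c,C>0$ such that, for $T\ge C$, $C\log T\le m\le cT$ and $1/T\le\sigma\le1$,
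$$\frac{c\,\min\{\sigma,1/\sqrt{\log m}\}}{T^{3/2}\sqrt m}\;\le\;\sup_{F\in\mathcal F(\sigma)}\Gamma_m(F)\;\le\;\frac{C\sigma}{T^{3/2}\sqrt m}.$$

*Proof:* The upper bound is Theorem 2. For the lower bound, apply Theorem 1 with $\sigma'=\min\{\sigma,\sigma_0,1/\sqrt{\log m}\}$. Then $F_{\sigma'}\in\mathcal F(\sigma)$ and $m^{\kappa\sigma'^2}\le2^\kappa$. ∎

These results have three consequences for the comparison between Lyapunov control and DP in [1].

1. With $m=\Theta(\log T)$, the gap is $O(T^{-3/2}/\sqrt{\log T})$. The MDP in Algorithm 1 then has polynomially many states and actions.
2. On the fixed distribution $F_{\sigma_0}$, every controller with $T^{o(1)}$ bits has gap at least $T^{-3/2-o(1)}$. No choice of Lyapunov function or of additional virtual queues within this budget improves the exponent.
3. With $m=\lfloor cT\rfloor$, the worst-case gap is still $\Omega(T^{-2}/\sqrt{\log T})$. A state space exponential in $T$ is therefore necessary already at inverse-polynomial accuracy.

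## VI. CONCLUSION

This article has measured the profit lost by enforcing a hard deadline with limited memory. For known i.i.d. inputs with mean load bounded away from zero, a battery proportional to $T$ and $C\log T\le m\le cT$, the worst-case loss is $T^{-3/2}m^{-1/2}$ within a factor $O(\sqrt{\log m})$. That factor remains open for strongly varying loads. The lower bound also applies when the statistics are unknown. Algorithm 1, unlike the algorithm of [1], uses the input distribution, and we do not know whether a statistics-free controller can match it with the same memory.

## APPENDIX A: PROOF OF LEMMA 1

For a feasible schedule, define
$$Y(t)=B(t)+W(t)-Q(t),\qquad n(t)=\min\{d(t),Q(t)\}-e(t)-b(t)\le s(t).$$
By (1) and (3),
$$Y(t+1)-Y(t)=R(t+1)-R(t)+n(t),\qquad 0\le Y(t)\le U(t)\le h,$$
where $U(t)=B_{\max}+W(t)-a(t-1)$. By (2),
$$r(t)\le-(1-\beta)n(t)^+-\beta n(t).\tag{9}$$

Induction on (5) shows that the greedy policy satisfies (3), with $d\le\min\{Q,1\}$ and $|b|\le1$. So it is admissible and attains equality in (9). If it buys in slot $t$, the battery is emptied and $d>e$. Then $d$ equals the second term of (5), and $Y^g(t+1)=0$. If it sells, the battery is filled and $d<e$. Then $d=Q$, and $Y^g(t+1)=U(t+1)$.

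Set $\chi(t)=1$ if the first greedy trade in $[t,H)$ exists and is a purchase, and $\chi(t)=0$ otherwise. Then $(n^g)^+=\chi n^g$ and $n^+\ge\chi n$. With $D=Y-Y^g$, summation by parts gives
$$\sum_{t<H}\bigl(n(t)^+-n^g(t)^+\bigr)\ge\sum_{t<H}\chi(t)\bigl(D(t+1)-D(t)\bigr)=\sum_{t=1}^H\bigl(\chi(t-1)-\chi(t)\bigr)D(t).\tag{10}$$
A coefficient $-1$ requires a greedy sale in slot $t-1$, and then $D(t)\le0$. A coefficient $+1$ requires a greedy purchase in slot $t-1$, and then $D(t)=Y(t)\ge W(t)-Q(t)$. Thus all terms on the right are nonnegative.

We claim that a pivot $t$ has coefficient $+1$. Suppose that the greedy policy does not buy in slot $t-1$. Let $j$ be the last time in $[u,t)$ with $Y^g(j)=0$, or $j=u$ if there is none. No purchase occurs in slots $j,\dots,t-1$. Hence $Y^g(t)\le Y^g(j)+R(t)-R(j)<0$, which is impossible. So $\chi(t-1)=1$ and $Y^g(t)=0$.

Since $R(v)-R(t)>h$, the next greedy trade occurs in some slot $j\in[t,v)$. A purchase there would give $Y^g(j+1)>R(j+1)-R(t)\ge0$, whereas every purchase leaves $Y^g=0$. The trade is therefore a sale, and $\chi(t)=0$.

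Finally, combine (9) and (10) with $\sum_{t<H}(n-n^g)=D(H)\ge-h$. ∎

## APPENDIX B: PROOF OF LEMMA 2

Let $\gamma=\gamma_0\mu^{-\kappa\sigma^2/2}$, where the absolute constants $\gamma_0\le104^{-2}$, $\kappa$ and $\sigma_0$ are chosen in Step 3. Put
$$L=\lfloor\gamma T/\mu\rfloor,\qquad\Delta=\gamma\sqrt L,\qquad\ell=\lfloor\gamma\Delta^2\rfloor.$$
We choose $c_1$ last. Since $\gamma^4T/\mu\ge\gamma_0^4/c_1$, we may assume that $\ell$ exceeds any given absolute constant, and that
$$T/\ell\le4\mu/\gamma^4,\qquad\Delta\ge\max\bigl\{1,\;c_1\sqrt T\mu^{-1/2-\kappa\sigma^2}\bigr\}.\tag{11}$$
Also $L\le T/3$ and $\ell\le T/12$. A *center* is an integer $x\in[T/3,2T/3]$. There are at least $T/4$ centers. Call $x$ *good* for $w$ if $\xi_i(w)\ge2\Delta$ whenever $|i-x|\le\ell$.

**Step 1: Many centers are likely to be good.** Call $w$ *calm* at $x$ if $|G_i(w)-G_x(w)|\le\Delta$ whenever $|i-x|\le\ell$. By Kolmogorov's inequality, this fails with probability at most $2\ell/\Delta^2\le2\gamma$.

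For a cell $z$, let $g_z(x)$ be the minimum of $G_x$ over its members that are calm at $x$, or $0$ if there are none. Say that $w$ *hits* $(z,x)$ if $G_x(w)\in[g_z(x),g_z(x)+4\Delta]$. If $w\in z$ is calm at $x$ and does not hit $(z,x)$, comparison with the minimizer shows that $x$ is good.

Fix $z$ and a residue class modulo $L$ containing $k$ centers. Reveal $G_x$ at these centers in decreasing order of $x$. Each value contains at least $L$ fresh signs, so the conditional probability of a hit is at most $(4\Delta+1)/\sqrt L\le5\gamma$. The number $N_z$ of hits therefore satisfies $E\exp(N_z)\le\exp(10\gamma k)$. By Jensen's inequality,
$$E\max_zN_z\le\ln\sum_zE\exp(N_z)\le\mu+10\gamma k.$$
Summing over the $L$ classes and adding the failures of calmness gives
$$\sum_xP\{x\text{ is not good}\}\le L\mu+12\gamma T\le13\gamma T.$$
Hence at least $T/8$ centers satisfy
$$P\{x\text{ is not good}\}\le104\gamma.\tag{12}$$

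**Step 2: Keeping the walk positive changes the law of $w$ only slightly.** Consider a walk $y_i$ started at $y_0=y\ge1$, with steps distributed as $X=u_1/2-\sigma w_1$. Note that $|X|\le1$ and $1/4\le EX^2\le1$. Let $\tau$ be the first time with $y_i\le0$. For all $n\ge1$,
$$P\{\tau>n\}\le26y/\sqrt n.\tag{13}$$
To see this, assume $y<\sqrt n$ and let $\nu$ be the exit time from $(0,\sqrt n)$. Optional stopping for $y_i+1$ bounds the probability of exit at the top by $2y/\sqrt n$. It also gives
$$E\nu\le4E(y_\nu+1)^2\le4(\sqrt n+2)(y+1)\le24y\sqrt n .$$
Markov's inequality now yields (13).

Let $n\ge y^2$. For $q>0$, put $\varphi(q)=E(q+X)^+\ge\max\{q,1/4\}$. Define a law $\tilde P$ on $n$ steps by weighting each new pair of signs by $(y_i+X)^+/\varphi(y_i)$. Under $\tilde P$ the walk stays positive. By telescoping, the density of the first $i$ steps is at most
$$(y_i/y)\,\mathbf 1\{\tau>i\}.\tag{14}$$

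By (13) and (14), $\tilde P\{y_n<\theta\sqrt n\}\le26\theta$ for every $\theta>0$. Moreover, $E(\tau\wedge n)\le1+52y\sqrt n$, so
$$\tilde Ey_n\le\frac{Ey_{\tau\wedge n}^2}{y}\le\frac{y^2+E(\tau\wedge n)}y\le54\sqrt n.$$
Consequently,
$$\tilde P\{y_n\notin[\theta\sqrt n,\sqrt n/\theta]\}\le80\theta.\tag{15}$$

Given all earlier signs, the $\tilde P$-probabilities of $w_{i+1}=\pm1$ differ by at most $\sigma/\varphi(y_i)$. This conditional law thus has relative entropy at most $\sigma^2/\varphi(y_i)^2$ with respect to a uniform sign. Let $\mathcal D$ be the relative entropy of the $\tilde P$-law of $(w_1,\dots,w_n)$ with respect to the uniform law. The chain rule, convexity, (14) and the inequality $q+3\le13\varphi(q)$ give
$$\mathcal D\le\sigma^2\sum_{i<n}\tilde E\,\varphi(y_i)^{-2}\le\frac{13\sigma^2}y\,E\sum_{i<\tau\wedge n}\frac1{y_i+3}.$$

Let $f(q)=(q+2)\ln\frac{q+2}{y+2}$. Since $f''(q)=1/(q+2)$, a step from $y_i>0$ raises $f$ by at least $1/(8(y_i+3))$ in $P$-expectation. The last expected sum is therefore at most $8Ef(y_{\tau\wedge n})$. The variable $Z=(y_{\tau\wedge n}+2)/(y+2)$ is positive with mean 1, so Jensen's inequality gives
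$$Ef(y_{\tau\wedge n})=(y+2)E[Z\ln Z]\le3y\ln EZ^2\le3y\ln(1+n/y^2).$$
Hence
$$\mathcal D\le312\,\sigma^2\ln(1+n/y^2).\tag{16}$$

**Step 3: Placing the minimum near a good center.** Fix a center $x$ satisfying (12), and take $y=\sqrt\ell$. Consider the two outer walks
$$y+S_{x+\ell+i}-S_{x+\ell}\qquad\text{and}\qquad y+S_{x-\ell-i}-S_{x-\ell},$$
each run to its end of $[0,T]$. Their lengths lie in $[T/4,T]$. Let $\tilde P_x$ apply Step 2 to them independently, with negated signs for the second walk, and leave the middle $2\ell$ steps uniform.

Let $A_x$ be the event that the following three conditions hold.

- (a) $S_x\le\min\{S_{x-\ell},S_{x+\ell}\}-\sqrt\ell$.
- (b) Both outer walks stay positive and end in the ranges given in (15).
- (c) The center $x$ is good.

For large $\ell$, the central limit theorem gives $P\{\sum_{j\le\ell}u_j\ge2\sqrt\ell\}\ge0.02$. The corresponding sum of the $w_j$ is nonpositive with probability at least $1/2$. So (a) has probability at least $c_0=10^{-4}$. With $\theta=c_0/640$, condition (b) fails with $\tilde P_x$-probability at most $c_0/4$.

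Condition (c) depends only on $w$. We use the standard inequality
$$P'(A)\le\frac{\mathrm{KL}(P'\|P)+\ln2}{\ln(1/P(A))}$$
for the two laws of $w$. Note that $\sigma^2\ln\mu\le(2/\kappa)\ln(1/\gamma)$ and $104\gamma\le\sqrt\gamma$. By (11), (12) and (16),
$$\tilde P_x\{\text{(c) fails}\}\le\frac{624\sigma^2\ln(5\mu/\gamma^4)+\ln2}{\frac12\ln(1/\gamma)}\le\frac{2496}\kappa+4992\sigma_0^2+\frac{504}{\ln(1/\gamma_0)}.$$
Choose $\kappa$, $\sigma_0$ and $\gamma_0$ so that this is at most $c_0/4$. Then $\tilde P_x(A_x)\ge c_0/2$.

By (14), the density of $\tilde P_x$ on $A_x$ is at most $T/(\theta^2\ell)$. Thus $P(A_x)\ge c_0\theta^2\ell/(2T)$.

On $A_x$ we have $S_i>S_x$ whenever $|i-x|\ge\ell$, so $|I-x|<\ell$. It follows that $\xi_I-1\ge\Delta$ and $\min\{S_0,S_T\}-S_I\ge\theta\sqrt T/2$. It also follows that at most $2\ell$ of the events $A_x$ occur together. Their union therefore has probability at least
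$$\frac1{2\ell}\cdot\frac T8\cdot\frac{c_0\theta^2\ell}{2T}=\frac{c_0\theta^2}{32}.$$
Taking $c_1$ small enough completes the proof. ∎

## APPENDIX C: PROOF OF LEMMA 3

Round $E\bar a$ and $3\sigma$ up to grid values $\bar\lambda$ and $\bar\sigma\le4\sigma$. The walk $M(t)=\sum_{0\le j<t}(\bar a(j)-\bar\lambda)$ has steps bounded by $\bar\sigma$, with mean at most $\eta$ in absolute value. For $t\ge T$,
$$\bar W(t)=\bar\lambda T+M(t)-M(t-T).$$

**Marks.** Let $L$ be the largest power of 4 not exceeding $T/k$, and let $\delta=4\bar\sigma\sqrt L$. Put $\tau_0=0$. Let $\tau_{i+1}$ be the first $t>\tau_i$ with $|M(t)-M(\tau_i)|\ge\delta$ or $t=\tau_i+L$. Write the largest power of 2 not exceeding $\tau_{i+1}-\tau_i$ as $L2^{-j_i}$.

The $j_i$ are i.i.d. The drift over $L$ slots is at most $\delta/2$, so Kolmogorov's inequality gives
$$P\{j_i\ge j\}\le\frac{\bar\sigma^2L2^{1-j}}{(\delta/2)^2}=2^{-1-j},\qquad j\ge1.\tag{17}$$

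At time $\tau_{i+1}$ the automaton appends the *mark* $(t_i,v_i)$. Here $t_i$ is the first multiple of $L2^{-j_i}$ in $[\tau_i,\tau_{i+1})$, and $v_i=\lfloor M(\tau_i)/\delta\rfloor$. Since $|M(\tau_{i+1})-M(\tau_i)|\le2\delta$, we have $|v_{i+1}-v_i|\le2$ and
$$|M(t')-\delta v_i|\le4\delta\quad\text{for }\tau_i\le t'<\tau_{i+2}.\tag{18}$$

**Storage.** Each mark is encoded relative to its successor in $2j_i+5$ bits:

- $j_i+1$ bits give $j_i$ in unary;
- $j_i+1$ bits locate $t_i$ among the multiples of $L2^{-j_i}$ in $[t_{i+1}-2L,t_{i+1})$;
- three bits give $v_{i+1}-v_i$.

The oldest marks are discarded as needed to keep the string within $416k$ bits.

For the newest mark, the automaton stores $j_i$, $t-t_i$ and $M(t)-\delta v_i$. It also stores $t\bmod L$, $\hat W(t)$, and the elapsed time and the change of $M$ since the latest stopping time. These take $O(\log T)=O(k)$ bits and suffice for all updates. They also determine $t-t_i$ and $M(t)-\delta v_i$ for every stored mark.

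**Output.** If some stored mark has $t_i\le t-T$, take the latest one and put
$$W'(t)=\bar\lambda T+M(t)-\delta v_i-4\delta.$$
In this case $\tau_i\le t-T<\tau_{i+2}$, so (18) gives $\bar W(t)-8\delta\le W'(t)\le\bar W(t)$. Otherwise put $W'(t)=0$. Define
$$\hat W(t+1)=\max\{W'(t+1),\,(\hat W(t)-1)^++\bar a(t)\}.$$
Since $\bar W(t+1)\ge(\bar W(t)-1)^++\bar a(t)$, induction proves (7).

**Failure probability.** Let $t\ge3T$, and let $i$ be the first index with $\tau_i\ge t-T-2L$. Then $t_i<\tau_{i+1}\le t-T$. By the strong Markov property, $j_i,j_{i+1},\dots$ are i.i.d. and satisfy (17).

Consider the first $n=32k$ of them. By Hoeffding's inequality, at least $n/2$ are zero, except with probability at most $\exp(-n/8)$. Since $E2^{j_i/2}\le3$, their sum is at most $4n$, except with probability at most $(3/4)^n$. These two probabilities add up to at most $2^{-3k}\le T^{-3}$.

Outside these exceptions, $\tau_{i+n}-\tau_i\ge16kL>T+2L$. So the marks written from index $i$ up to time $t$ occupy at most $13n=416k$ bits, and mark $i$ is still stored. As $8\delta\le128\sigma\sqrt{T/k}$, this proves (8). ∎

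## APPENDIX D: PROOF OF LEMMA 4

Let $X=B-V-b_{\max}$. In each slot, maximize $Vr+Qd+Xb$ subject only to the rate limits. Since $r$ is nonincreasing and 1-Lipschitz in $s$, a maximizer has $d=d_{\max}$ if $Q>V$. It has $b=b_{\max}$ if $X>0$, and $b=-b_{\max}$ if $X<-V$. By induction, $Q\le V+1$ and $0\le B\le V+2b_{\max}$.

For $\Lambda=(Q^2+X^2)/2$, squaring (1) gives
$$Vr(t)-\Lambda(t+1)+\Lambda(t)\ge Vr(t)+Q(t)(d(t)-a(t))+X(t)b(t)-K.\tag{19}$$
For an admissible policy $\pi$, define the stationary rule
$$(d_H,b_H)(\omega)=\frac1H\sum_{t<H}E\bigl[(d^\pi(t),b^\pi(t))\mid\omega(t)=\omega\bigr].$$
It satisfies $Ed_H\ge Ea-T/H$ and $|Eb_H|\le B_{\max}/H$. By concavity, its expected profit is at least the expected average profit of $\pi$ over $H$ slots.

Substituting this rule cannot increase the right side of (19). The variables $Q(t)$ and $X(t)$ are bounded and independent of $\omega(t)$. Take expectations, then the upper limit in $H$, and then the supremum over $\pi$. The left side of (19) thus has expectation at least $VJ^*-K$. Averaging over $t$ proves the lemma. ∎

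## APPENDIX E: PROOF OF THEOREM 1

Condition on all of the controller's randomness. There are countably many finite input sequences under $F_\sigma$, and each has positive probability. So, almost surely, we obtain a deterministic controller that is feasible on all of them. The estimates below are uniform over such controllers.

Divide time into frames $[t_0,t_0+T]$, where $t_0$ is a positive multiple of $T$. For $1\le j\le T$, define signs by
$$e(t_0+j-1)=\tfrac12+\tfrac12u_j,\qquad a(t_0-T+j-1)=\tfrac12+\sigma w_j.$$
Then $R(t_0+i)-R(t_0)=S_i$.

Condition on the *old inputs*, namely $e(t)$ for $t<t_0$ and $a(t)$ for $t<t_0-T$. The pair $(z(t_0),\lfloor Q(t_0)/\sigma\rfloor)$ is now a function of $w$. It takes at most $2^m(T^2+1)\le\exp(3m)$ values. Use its level sets as the cells in Lemma 2, with $\mu=3m$. The lemma applies if $c$ is small enough.

Let $w$ and $w'$ lie in the same cell, and give both runs the same inputs from $t_0$ on. The two runs make the same decisions from $t_0$ on, so by (1) their backlogs stay within $\sigma$ of each other. Constraint (3) for the run with $w'$ gives
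$$W(t_0+i)-Q(t_0+i)\ge\sigma\bigl(G_i(w)-G_i(w')\bigr)-\sigma .$$
Maximizing over $w'$ yields
$$W(t_0+i)-Q(t_0+i)\ge\sigma(\xi_i(w)-1),\qquad0\le i\le T.\tag{20}$$

Put $D=c_1\sqrt T\le h$. By optional stopping, a walk from $0$ with the steps of $S$ leaves $(-D,h]$ at the top with probability at least $D/(h+1+D)\ge D/(3h)$. Choose $H_0$, independent of the frame, so that it does so within $H_0$ steps with probability at least $D/(4h)$.

For $t_0\ge T+H_0$, let $A_-$ be this event for the backward walk $R(t_0-j)-R(t_0)$. Let $A_+$ be this event for the forward walk $R(t_0+T+j)-R(t_0+T)$. The event $A_-$ is determined by the old inputs. The event $A_+$ is independent of the old inputs, $u$ and $w$.

If $A_-$, $A_+$ and (6) all hold, then $t_0+I$ lies strictly inside the frame and is a pivot within any horizon $H\ge t_0+T+H_0$. By (20), the frame contributes at least
$$\Bigl(\frac D{4h}\Bigr)^2\cdot c_1\cdot\sigma c_1\sqrt T\,(3m)^{-1/2-\kappa\sigma^2}$$
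to the expected sum over pivots in Lemma 1. As $H\to\infty$, there are $H/T-O(1)$ such frames. Dividing by $H$ and using $D^2=c_1^2T$ proves the theorem. ∎

## APPENDIX F: PROOF OF THEOREM 2

Algorithm 1 maintains $\bar Q\le\hat W\le\bar W$. Since $a\le\bar a$, it is admissible by (4). It stores $O(k+\log T)$ bits, so we can take $k=\Theta(m)$ with $\log T\le k\le T$.

We use the following fact [18, Ch. 9]. An MDP with finitely many states and actions has a deterministic stationary policy whose average reward, from every initial state, is at least the upper-limit expected average reward of every history-dependent randomized policy. Rounding the inputs changes each reward by $O(\eta)$. It therefore suffices to exhibit one good causal policy that uses only allowed pairs. That policy may use the unrounded inputs, because they can be simulated from the rounded ones with independent randomness.

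**Mixing.** Run three policies on the same inputs:

- an admissible policy with profit at least $J^*-\eta$;
- the policy of Lemma 4 with $V=\min\{\lambda_0T/2-1,\;\rho T-2b_{\max}\}=\Omega(T)$;
- the admissible policy $(d,b)\equiv(1,0)$.

Let $(d^\circ,b^\circ)$ be the average of their decisions with weights $1-\alpha-\alpha'$, $\alpha$ and $\alpha'$, where
$$\alpha=\frac{4\bigl(128\sigma\sqrt{T/k}+\eta\bigr)}{\lambda_0T},\qquad\alpha'=\frac{2\eta}{\min\{d_{\max}-1,1\}}.$$
For large $T$, these weights are nonnegative. The resulting battery level $B^\circ$ lies in $[0,B_{\max}]$. Also $d^\circ\le d_{\max}-2\eta$ and $|b^\circ|\le b_{\max}-2\eta$. By concavity, the profit is at least $J^*-\alpha K/V-O(\eta)$.

The backlog update is convex and is nondecreasing in $Q$. Hence
$$Q^\circ(t)\le(1-\alpha)W(t)+\alpha\lambda_0T/2.$$
If $W(t)\ge3\lambda_0T/4$, this gives $Q^\circ(t)+\eta\le\bar W(t)-128\sigma\sqrt{T/k}$. By Hoeffding's inequality and (8), for $t\ge3T$,
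$$P\{Q^\circ(t)+\eta>\hat W(t)\}\le\exp(-\lambda_0^2T/8)+T^{-3}=O(\eta).\tag{21}$$

**Rounding.** Keep the battery at $B^\circ(t)$ rounded down to the grid. This changes $b^\circ$ by at most $\eta$. Propose the service obtained by rounding $d^\circ(t)$ up to the grid and adding $\eta$. Both decisions obey the rate limits.

If the proposed pair is not allowed, serve $d=1$ instead. This service is allowed, so it is larger than the rejected proposal. In either case $d(t)\ge d^\circ(t)+\eta$, and induction gives $\bar Q(t)\le Q^\circ(t)+\eta$.

The proposal itself leads to a next backlog of at most $Q^\circ(t+1)+\eta$. By (21), it is rejected with probability $O(\eta)$ in each slot $t\ge3T$, and a rejection costs at most 1. The resulting policy uses only allowed pairs, and its gap is at most
$$\frac{\alpha K}V+O(\eta)=O\bigl(\sigma T^{-3/2}k^{-1/2}+T^{-3}\bigr).$$
Since $\sigma\ge1/T$ and $k\le T$, the first term dominates. ∎
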